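\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Learning mixtures of regressions with unknown links\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We recover the directions of a mixture of $k$ regressions with Gaussian covariates when every component has its own unknown link function and its own unknown noise law. The links may be arbitrary strictly monotone functions, and no rank condition is imposed. If the noise level is at most a small constant times the separation $\Delta$, the running time is polynomial in the dimension, the inverse of the smallest mixing weight, $1/\Delta$ and the inverse accuracy. At constant separation, a second polynomial time algorithm tolerates noise larger than the signal and learns mixtures of Cox models. Both algorithms work by thresholding the response.
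\end{abstract}

\section{Introduction}
This paper studies the mixture of single-index regressions
\begin{equation}\label{model}
z\sim\operatorname{multinomial}(p),\qquad x\sim\mathcal N(0,I_d),\qquad y=f_z\big(\ip{w_z}{x}+\eta_z\big),
\end{equation}
where $w_1,\dots,w_k$ are unit vectors and $z,x,\eta_1,\dots,\eta_k$ are independent. Each $\eta_i$ is $\sigma$-subgaussian, that is, $\E e^{t\eta_i}\le e^{\sigma^2t^2/2}$ for all real $t$. The links $f_i$ and the laws of the $\eta_i$ are unknown and may differ between components. From independent samples $(x,y)$ we want every $w_i$, up to sign, with error at most $\epsilon$. For unit vectors write $\delta(v,w)=(1-\ip vw^2)^{1/2}$, which is a metric on lines.

\medskip\noindent\textbf{Assumptions.} The numbers $k,p_{\min},\Delta$ are given.\\
(A1) All mixing weights are at least $p_{\min}$. In particular $k\le1/p_{\min}$.\\
(A2) $\delta(w_i,w_j)\ge\Delta$ whenever $i\ne j$.\\
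(A3) The sublevel sets of each $f_i$ are intervals. Given $z=i$, the law of $y$ has no atom in some half-line $(t_i,\infty)$ of probability at least $p_{\min}$, where $t_i=-\infty$ is allowed.

\medskip
Every strictly monotone link satisfies (A3), with no condition on smoothness, growth or scale. So do $|s|$ and $s^2$, and so does $\max(s,0)$ when $\sigma$ and $p_{\min}$ are small.

For the identity link, the dependence of the running time on $k$ went from exponential \cite{LL18} to subexponential \cite{CLS} to quasi-polynomial \cite{DK20}. Diakonikolas and Kane \cite{DK25} obtained polynomial time density estimation at constant noise. Cao, Qi and Wang \cite{CQW} recently extended this to every common Gaussian noise level, and recovered the slopes in polynomial time when there is no noise. Small separation is handled in these works through the residual $y-\ip vx$, which again follows a mixture of linear regressions without intercepts. This step is unavailable when the links are unknown. The tensor methods for nonlinear or unknown links \cite{SJA,BFY} need linearly independent or incoherent directions. For the sign link, statistical query algorithms have complexity $d^{\Omega(\log k)}$ even without noise \cite{DKS}, so some restriction on the links is to be expected.

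Our starting point is the proposal of Huang and Chen \cite{HC} to keep only the samples with an extreme response, an extreme-slice form of inverse regression \cite{Li}. They treat linear links, constant separation and unknown subgaussian noise, and state a quasi-polynomial bound. We use their idea but not their lemmas. (Thresholding also biases the noise: for one component with Gaussian noise, $\E[x\mid y=t]$ is $tw/(|w|^2+\sigma^2)$ rather than $tw/|w|^2$.) The closest technique is that of Zhou \cite{Zhou}, who decomposes Hermite moments of the covariates on a tail slice and peels off recovered components. That work concerns affine regression under self-selection, and its running time has $\poly(1/\Delta)$ in the exponent.

We prove that under (A1)--(A3) and $\sigma\le c\Delta$, for an absolute constant $c>0$, all directions can be recovered in time $\poly(d,1/p_{\min},1/\Delta,1/\epsilon)$ (Theorem \ref{main}). To our knowledge no such bound was known even for noiseless affine links. Some bound on $\sigma/\Delta$ is needed already for linear links \cite[Section 8.11]{DK20}. For constant $\Delta$ we also allow arbitrary noise, provided extreme responses come from large indices (Theorem \ref{tail}). This gives polynomial time for the problem of \cite{HC}, for its extension to unknown bi-Lipschitz links, and for mixtures of Cox models with unknown baselines.

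The proof has three ingredients. A high threshold makes the even Hermite coefficients positive up to logarithmic degree, whatever the links are. The implicit moment method \cite{LL22,DK25} then gives coarse directions. Next we refine and prune a list of candidates, as in \cite{CQW,DDWZ}. Here localization introduces oscillating weights, because the components have different thresholds. The main new step, Lemma \ref{zoom}, restores positivity by using the subspaces learned at one scale to undo Gaussian smoothing at the next. Finally, analytic continuation separates a recovered component from the others, so that it can be removed without accumulating errors.

\section{Main results}
We may assume $d\ge2$ and $\epsilon\le\Delta/4$. Let $\phi_h$ be the density of $\mathcal N(0,h^2)$, let $\phi=\phi_1$, let $\bar\Phi$ be the standard Gaussian tail, and let $\He_j$ be the monic Hermite polynomials. A \emph{form} is a homogeneous polynomial. A tensor $T$ of order $j$, with Frobenius norm $\|T\|$, represents the form $T(v)=\ip T{v^{\otimes j}}$. The norm of a form is the least norm of a tensor representing it, so $\|PQ\|\le\|P\|\|Q\|$. Polynomials are stored as arithmetic circuits.

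We count real arithmetic operations and evaluations of elementary functions. Eigenvectors and convex programs are only needed to inverse polynomial accuracy. Expectations are estimated by medians of means on fresh samples. Repetition makes the failure probability of each randomized step negligible, and we do not track these probabilities.

\medskip\noindent\textbf{Sweeping the threshold.}
Put $q_i(t)=\Pr(y>t\mid z=i)$. A \emph{finder at level $q$} receives $\epsilon$-accurate estimates of the directions in a set $I\subset[k]$, and a threshold $t$ with $q_i(t)\le q$ for all $i\notin I$. It returns an $\epsilon$-accurate estimate of a direction outside $I$, or nothing. It may return nothing only if $q_i(t)\le q/2$ for all $i\notin I$.

\begin{lemma}\label{sweep}
If each component has an atomless upper tail of probability at least $q$, then $\poly(1/(p_{\min}q))$ calls to a finder recover all directions.
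\end{lemma}
\begin{proof}
A random label $t$ satisfies $q/2<q_i(t)\le q$ with probability at least $p_{\min}q/2$. Draw enough labels to have such a $t$ for every $i$, and process them in decreasing order. At each label call the finder until it returns nothing, adding its outputs to $I$. Component $i$ is found at the latest at its own label, before $q_i(t)$ exceeds $q$. Hence every call is legitimate.
\end{proof}

\noindent\textbf{Positive moments.}
Fix $n\ge2$ and put $m=n-1$. Let $v_1,\dots,v_K$ be unknown unit vectors. Suppose that for $i\in I$ we hold unit vectors $\hat v_i$ with $|\hat v_i-v_i|\le\epsilon$. A \emph{moment oracle with error $\zeta$} returns $\sum_ic_{ij}P(v_i)\pm\zeta$ for any form $P$ of degree $2j$, $1\le j\le n$, and norm at most one. Its unknown coefficients must satisfy $|c_{ij}|\le4^n$ and, for some $c_i\in[0,1]$,
\begin{equation}\label{pos}
c_i\le c_{ij}\le4^nc_i^{3/4}\qquad(i\notin I,\ 1\le j\le n).
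\end{equation}

\begin{lemma}\label{oracle}
Let $\mathcal E$ be an event whose probability given $z=i$ and $x$ depends only on $i$ and $\ip{w_i}x$. Suppose that $\E[\ip{w_i}x^2\mid\mathcal E,z=i]\ge24n$ for every $i\notin I$ with $\Pr(\mathcal E,z=i)>0$. Let $\tilde x$ be an independent standard Gaussian vector. Then $\one_{\mathcal E}P(x+\ii\tilde x)/\sqrt{(2j)!}$ has second moment at most $4^n$, and its mean defines a moment oracle with $v_i=w_i$ and $c_i=\Pr(\mathcal E,z=i)$.
\end{lemma}
\begin{proof}
The monomials in $x+\ii\tilde x$ are orthogonal. Hence a form $P$ of degree $l$ satisfies
\begin{equation}\label{complex}
\E|P(x+\ii\tilde x)|^2=2^ll!\,\|P\|^2,\qquad \E P(a+x+\ii\tilde x)=P(a)\quad(a\in\mathbb C^d).
\end{equation}
Average in the same way over the part of $x+\ii\tilde x$ orthogonal to $w_i$, and use $\E(s+\ii Z)^l=\He_l(s)$ for $Z\sim\mathcal N(0,1)$. The mean is then $\sum_ic_{ij}P(w_i)$ with
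\[
c_{ij}=\E\big[\one_{\mathcal E}\one_{z=i}\He_{2j}(\ip{w_i}x)\big]/\sqrt{(2j)!}.
\]
H\"older's inequality and the hypercontractive bound $\|\He_{2j}\|_4\le3^j\sqrt{(2j)!}$ give $|c_{ij}|\le3^jc_i^{3/4}$. The roots of $\He_{2j}$ are symmetric and have squares at most $8n$. Therefore $\He_{2j}(s)\ge(s^2-8n)_+^j-(8n)^j$. For $i\notin I$, Jensen's inequality gives $c_{ij}\ge c_i((16n)^j-(8n)^j)/\sqrt{(2j)!}\ge c_i$.
\end{proof}

A \emph{chain} is a sequence of subspaces $U_0=\mathbb R$ and $U_j\subset U_{j-1}\otimes\mathbb R^d$, $1\le j\le m$, of dimension at most $K$. An orthonormal basis of $U_j$ is stored in the coordinates of $U_{j-1}\otimes\mathbb R^d$, so its members can be evaluated on rank-one tensors in polynomial time. For a unit vector $v$, the distance from $v^{\otimes j}$ to $U_j$ is nondecreasing in $j$. The next lemma is the recursion of \cite{LL22,DK25}, with the known directions projected out. Put
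\[
\xi=(dK4^n)^{C_0}(\zeta+\epsilon^2)^{3/4},
\]
where $C_0$ is a large absolute constant, $\zeta\le 1$, and the term $\epsilon^2$ is omitted if $I=\emptyset$.

\begin{lemma}\label{chain}
With $\poly(d,K,n)$ oracle calls and operations we can compute a chain with $\hat v_i^{\otimes m}\in U_m$ for $i\in I$ and
\[
\sum_{i\notin I}c_{in}e_i^2\le\xi,\qquad e_i:=\operatorname{dist}(v_i^{\otimes m},U_m).
\]
Let $V$ be the orthogonal complement in $U_m$ of the tensors $\hat v_i^{\otimes m}$. We can also compute a quadratic map $T\mapsto\hat\Sigma_T$ from $V$ to symmetric matrices that is within $\xi\|T\|^2$, in trace norm, of
\[
\Sigma_T=\sum_{i\notin I}c_{in}T(v_i)^2\,v_iv_i^\top .
\]
\end{lemma}
\begin{proof}
Let $J_j=\operatorname{span}\{\hat v_i^{\otimes j}:i\in I\}$. By induction $J_j\subset U_{j-1}\otimes\mathbb R^d$. Let $a_i$ be the projection of $v_i^{\otimes j}$ onto the orthogonal complement of $J_j$ in this space. For $i\in I$ we have $|a_i|\le j\epsilon$. The oracle therefore gives the positive semidefinite matrix $M=\sum_{i\notin I}c_{ij}a_ia_i^\top$ with operator error at most $\gamma=dK\zeta+K4^nn^2\epsilon^2$.

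Let $U_j$ be spanned by $J_j$ and the top $K-|I|$ eigenvectors of the estimate (all of them, if there are fewer). Since $M$ has rank at most $K-|I|$, its quadratic form is at most $2\gamma$ on unit vectors of the discarded subspace. So $c_i\operatorname{dist}(v_i^{\otimes j},U_j)^2$ grows by at most $2\gamma$ per step. By \eqref{pos}, $c_{in}e_i^2\le4^n(c_ie_i^2)^{3/4}\le4^n(2n\gamma)^{3/4}$.

For the last claim, query the products of two basis elements of $V$ and two coordinates. The indices in $I$ are negligible because $|T(v_i)|\le n\epsilon\|T\|$ for $T\in V$.
\end{proof}

Write $\mu_T=\operatorname{tr}\Sigma_T$ and
\[
D_T(v)=\mu_T-v^\top\Sigma_Tv=\sum_{i\notin I}c_{in}T(v_i)^2\delta(v,v_i)^2.
\]
Define $\hat\mu_T$ and $\hat D_T$ from $\hat\Sigma_T$ in the same way, and let $v_T$ be a top unit eigenvector of $\hat\Sigma_T$. At resolution $\alpha\in(0,1)$, a nonzero $T\in V$ \emph{passes} if $\alpha^2\hat\mu_T-\hat D_T(v_T)>2\xi\|T\|^2$. It \emph{isolates} $v_1$, where $1\notin I$, if $D_T(v_1)+\xi\|T\|^2\le\alpha^2\mu_T/4$. Part (c) below is a variant of the random reweighting in \cite{BKS,DDWZ}.

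\begin{lemma}\label{decode}
(a) If $T$ passes, then $\delta(v_T,v_i)<\alpha$ for some $i\notin I$ with $c_{in}>0$. If the $v_i$ are pairwise $\Delta$-separated and $\alpha\le\Delta/4$, then also $\delta(v_T,v_i)\le7\alpha^2/\Delta^2$.

(b) If $T$ isolates $v_1$, then $T$ passes and $\delta(v_T,v_1)\le\alpha$.

(c) Put $\delta_i=\delta(v_1,v_i)$ and $\bar e_i=\operatorname{dist}(v_i^{\otimes m},V)$. Suppose that
\begin{equation}\label{iso}
\sum_{i\notin I,\ \delta_i>\alpha/4}c_{in}e^{-m\delta_i^2/3}+\sum_{i\notin I}c_{in}\bar e_i^2+\xi\le\frac{\alpha^2c_{1n}}{(100K)^2}.
\end{equation}
Then the projection $T$ onto $V$ of a tensor product $X$ of $m$ independent standard Gaussian vectors isolates $v_1$ with probability at least $3^{-m}/4$.
\end{lemma}
\begin{proof}
In (a) and (b) take $\|T\|=1$. The quantities $D_T(v)$ and $\alpha^2\mu_T-D_T(v)$ are estimated within $\xi$.

(a) Passing implies $D_T(v_T)+\xi<\alpha^2\mu_T$, which gives the first claim. Under separation, the terms of $\Sigma_T$ other than the $i$th have total trace at most $16\alpha^2\mu_T/(9\Delta^2)\le\mu_T/9$. Thus $\hat\Sigma_T=\mu v_iv_i^\top+M$ with $\mu\ge8\mu_T/9$ and $\|M\|_{\rm op}\le3\alpha^2\mu_T/\Delta^2$. The Davis--Kahan bound $\delta(v_T,v_i)\le2\|M\|_{\rm op}/\mu$ gives the second claim.

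(b) As $v_T$ minimizes $\hat D_T$, the test statistic is at least $\alpha^2\mu_T-D_T(v_1)-\xi\ge3\xi$. Also $\mu_T\delta(v_T,v_1)^2\le2D_T(v_T)+2D_T(v_1)\le4D_T(v_1)+4\xi$.

(c) If $Z,Z'$ are standard Gaussians with correlation $\ip{v_1}{v_i}$, then $Z+Z'$ and $Z-Z'$ are independent with variances at least $\delta_i^2$. The minimum of two independent $\chi_1^2$ variables has mean $1-2/\pi$. Hence
\[
\E|ZZ'|=1-\tfrac12\E\min_\pm(Z\pm Z')^2\le1-\delta_i^2/6.
\]
Let $\E^*$ refer to the law with density $X(v_1)^2$ relative to that of $X$. Then $\E^*|Y/X(v_1)|=\E|YX(v_1)|$ for any $Y$. Since $X$ has identity covariance, Cauchy--Schwarz gives
\[
\E^*\frac{\|T\|}{|X(v_1)|}\le\sqrt K,\qquad
\E^*\Big|\frac{T(v_1)}{X(v_1)}-1\Big|\le\bar e_1\le\frac1{100},\qquad
\E^*\Big|\frac{T(v_i)}{X(v_1)}\Big|\le e^{-m\delta_i^2/6}+\bar e_i.
\]
By Markov's inequality, with starred probability at least $1/2$ we have $T(v_1)\neq0$, $\|T\|\le16\sqrt K|T(v_1)|$, and $|T(v_i)|\le16K(e^{-m\delta_i^2/6}+\bar e_i)|T(v_1)|$ for all $i\notin I$. On this event, the indices with $\delta_i\le\alpha/4$ contribute at most $\alpha^2\mu_T/16$ to $D_T(v_1)+\xi\|T\|^2$. By \eqref{iso}, so do all remaining terms together. As $\E X(v_1)^4=3^m$, the event has probability at least $3^{-m}/4$ under the original law.
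\end{proof}

\noindent\textbf{Large noise.}
These lemmas already suffice when $\Delta$ is constant. Here we do not need the form \eqref{model}.

\begin{theorem}\label{tail}
Assume (A1) and (A2). Suppose that $y$ is atomless and that its law given $z=i$ and $x$ depends only on $i$ and $\ip{w_i}x$. Let $n=\lceil C\Delta^{-2}\log(2k/\Delta)\rceil$ for a large absolute constant $C$. Suppose that, for a given $q\in(0,1)$ and all $i,t$,
\begin{equation}\label{T}
0<q_i(t)\le q\quad\Longrightarrow\quad\E[\ip{w_i}x^2\mid z=i,\ y>t]\ge24n.
\end{equation}
Then, with probability $0.99$, all $w_i$ can be recovered up to sign and error $\epsilon$ in time $\poly(d,1/p_{\min},1/q,1/\epsilon)$.
\end{theorem}
\begin{proof}
Jensen's inequality for $e^{\ip{w_i}x^2/4}$ and \eqref{T} give $q\le\sqrt2e^{-6n}$, so factors $e^{O(n)}$ are polynomial. By Lemma \ref{sweep} it suffices to build a finder. Use Lemmas \ref{oracle} and \ref{chain} with $\mathcal E=\{y>t\}$ and $\zeta=\epsilon^2$. After decreasing $\epsilon$ below a large constant power of $p_{\min}q/d$, we have $\xi\le\epsilon^{4/3}p_{\min}q/2$.

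Suppose that $q_i(t)>q/2$ for some $i\notin I$, and let index $1$ maximize $c_{in}$ outside $I$. Then $c_{1n}\ge p_{\min}q/2$. The Gram matrix of the tensors $\hat v_i^{\otimes m}$ $(i\in I)$ and $v_i^{\otimes m}$ $(i\notin I)$ is within $ke^{-m\Delta^2/8}\le0.1$ of the identity. In particular $\bar e_i^2\le e_i^2+2ke^{-m\Delta^2/4}$. So \eqref{iso} holds at resolution $r_0=\Delta^2/(C'm)$, where $C'$ is a large absolute constant fixed before $C$. Among $e^{O(n)}$ random trials, some $v_T$ is within $r_0$ of $v_1$.

We refine every trial by a minimum variance filter, as in \cite{Capon}. Given $v$ with $\delta(v,v_1)\le r$, where $\epsilon^{2/3}\le r\le r_0$, solve the convex program
\[
\min\{\hat D_T(v)+\xi\|T\|^2:\ T\in V,\ T(v)=1,\ \|T\|\le3\}.
\]
By the Gram estimate, some tensor of norm at most $1.1$ has value $1$ at $v_1$ and vanishes at all $\hat v_i$ and at the other $v_i$, $i\notin I$. Its projection onto $U_m$ lies in $V$ and changes the value at $v_i$ by at most $1.1e_i$. Also $\|v^{\otimes m}\mp v_1^{\otimes m}\|\le2mr$ for one choice of sign. A rescaling of this projection is therefore feasible, with objective $O(c_{1n}r^2+\xi)=O(c_{1n}r^2)$.

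The minimizer has $|T(v_1)|\ge1/2$, so $\mu_T\ge c_{1n}/4$ and
\[
D_T(v_1)+\xi\|T\|^2\le2D_T(v)+2r^2\mu_T+9\xi=O(r^2)\mu_T.
\]
Thus $T$ isolates $v_1$ at resolution $C''r$ for an absolute $C''$. By Lemma \ref{decode}, $\delta(v_T,v_1)=O(r^2/\Delta^2)\le r/2$. Repeat with $r$ halved, ending with a step at $r=\epsilon^{2/3}$. Return $v_T$ if the last $T$ of some trial passes at resolution $C''\epsilon^{2/3}$. A good trial does pass. In all cases, Lemma \ref{decode}(a) puts a returned vector within $O(\epsilon^{4/3}/\Delta^2)\le\epsilon$ of a direction outside $I$.
\end{proof}

\begin{corollary}\label{cor}
Assume (A1) and (A2), and let $a\in(0,1]$. The directions can be recovered in time $\poly(d,1/p_{\min},1/\epsilon)\,(2k/\Delta)^{M/\Delta^2}$ in each of the following models.

(a) $y=f_z(\ip{w_z}x)+\eta_z$, with unknown links satisfying $a\le f_i'\le1$ and unknown $\sigma$-subgaussian noise. Here $M=O((1+\sigma^2)/a^2)$.

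(b) $\Pr(y>t\mid x,z=i)=\exp(-\Lambda_i(t)e^{a_i\ip{w_i}x})$, with unknown $a_i\ge a$ and unknown continuous cumulative hazards $\Lambda_i$ increasing from $0$ to $\infty$. Here $M$ depends only on $a$.
\end{corollary}
\begin{proof}
Fix a component and write $s=\ip{w_i}x$.

(a) Replace $y$ by $y'=y+Z/\lambda$, where $Z$ is an independent standard exponential variable and $\lambda=11\sqrt n/a$. In checking \eqref{T} we may assume $f_i(0)=0$. Put $H=e^{2\lambda^2(1+\sigma^2)}$. Then $\E e^{\lambda y}\ge1/2$, $\E e^{2\lambda y}\le2H$, and
\[
e^{\lambda y}-e^{2\lambda y-\lambda t}\le e^{\lambda t}\Pr(y'>t\mid x,y)\le e^{\lambda y}.
\]
If $e^{\lambda t}\ge40H$, the density of $s$ given $y'>t$ is thus at most $10/9$ times the density proportional to $\phi(s)e^{\lambda f_i(s)}$. The latter law stochastically dominates $\mathcal N(a\lambda,1)$. Hence $s\ge a\lambda/2$ with conditional probability at least $8/9$, and $\E[s^2\mid y'>t]\ge24n$. At $e^{\lambda t}=40H$ we have $\Pr(y'>t)>1/(100H)$. So \eqref{T} holds with $q=1/(100H)$.

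(b) Write $\Lambda_i(t)=e^{a_ib}$. Then $q_i(t)\ge\bar\Phi(b)/e$. For $b>0$, the event $\{y>t,\ s\ge-b/2\}$ has probability at most $\exp(-e^{ab/2})$. Hence $\E[s^2\mid y>t]\ge b^2/8$ once $b$ exceeds a constant depending on $a$. So \eqref{T} holds with $q=e^{-O_a(n)}$.
\end{proof}

\noindent\textbf{Changing the scale.}
We now remove $1/\Delta$ from the exponent for the model \eqref{model}. Fix a unit vector $u$ and a level $b\in[4\sqrt n,7\sqrt n]$. Write $x=\lambda u+x'$ with $x'\perp u$. A halfspace $H=\{\ip wx>s\}$ with $|w|=1$ and $\ip wu\ne0$ has boundary $\lambda=b_H-\ip{\theta_H}{x'}$, where
\[
\theta_H=w/\ip wu-u,\qquad b_H=s/\ip wu.
\]
A \emph{window} is a pair $(\theta,r)$ with $\theta\perp u$, $|\theta|\le1$ and $0<r\le1$. In this window $H$ has coordinates
\[
\vartheta=\frac{\theta_H-\theta}r,\qquad\rho=|\vartheta|,\qquad\beta=\frac{b_H-b}{r\sqrt n},\qquad v_H=\frac{u+\vartheta}{\sqrt{1+\rho^2}}.
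\]
Call $H$ \emph{$R$-near} if $\rho\le R$ and $|\beta|\le R$. Halfspaces with $\ip wu=0$ are never near. A chain attached to the window \emph{captures} $H$ if $\operatorname{dist}(v_H^{\otimes m},U_m)^2\le e^{-n}$. A \emph{child} of $(\theta,r)$ is a window $(\theta',r/(2R))$ with $|\theta'-\theta|\le r/2$. A halfspace that is $R$-near in a child is $1$-near in the parent.

A Fourier test at frequency $\tau$ gives $H$ the oscillating weight $e^{\ii n\tau\beta-n\tau^2\rho^2/2}$. To combine such tests into a positive weight, we first make the dependence on $\rho$ the same for all $\tau$. This requires multiplying by powers $\rho^{2j}$ with $j$ of order $n$, whose norms as forms are superpolynomial in $d$. The parent's chain supplies substitutes of polynomial norm.

\begin{lemma}\label{zoom}
For every $A\ge1$ there are constants $R\ge2$ and $C_R$ such that the following holds when $n\ge C_R$ and $dK\le e^n$. There is a function $\kappa:[0,\infty)\to[0,1]$, with $\kappa(\beta)\ge e^{-2n\beta}$ on $[0,2]$, that has this property. Suppose we are given a child window $(\theta,r)$, its parent with a chain, and a form $P$ of degree at most $2n$ and norm at most one. Then from $x$ we can generate, in polynomial time, a complex random variable $\Psi$ with $\E|\Psi|^2\le e^{C_Rn}/r^2$ such that, up to additive errors $e^{-An}$:

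(a) $\E\Psi=0$, and $\E[\one_H\Psi]=0$ for every $H$ that is not $R$-near;

(b) $\E[\one_H\Psi]=\kappa(\beta)e^{-n\rho^2}P(u+\vartheta)$ for every $R$-near $H$ that has $\ip wu>0$ and $\beta\ge0$ and is captured by the parent's chain.
\end{lemma}
\begin{proof}
Put $B=8e^{A+2}$ and $\Omega=\{\tau\in\mathbb R:1/B\le|\tau|\le B\}$. We take $R$ large in terms of $B$. Constants in $O(\cdot)$ depend only on $B$, and those in $O_R(\cdot)$ may also depend on $R$. Call an error \emph{small} if it is at most $e^{-(A+2)n}$.

\emph{Step 1: the weight in $\beta$.} Let
\[
Q(\tau)=\frac1{2\pi(1+\ii\tau)}\Big(\frac{4\ii\tau}{(\tau+\ii)^2}\Big)^n.
\]
The residue at $\tau=\ii$ gives $\int_{\mathbb R}Q(\tau)e^{\ii n\tau\beta}d\tau=e^{-n\beta}$ for $\beta\ge0$. We have $\|Q\|_1\le2^n$. The restriction $Q_0$ of $Q$ to $2/B\le|\tau|\le B/2$ satisfies $\|Q-Q_0\|_1\le(8/B)^n$, which is small.

Let $N\ge n$ be the largest even integer at most $Rn/(15B)$. Let $Q_1$ be the convolution of $Q_0$ with $N$ copies of the uniform density on $[-1/(BN),1/(BN)]$. It is supported on $\Omega$. For $\beta\ge0$, up to a small error,
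\begin{equation}\label{kappa}
\int Q_1(\tau)e^{\ii n\tau\beta}d\tau=\kappa(\beta):=e^{-n\beta}\operatorname{sinc}\Big(\frac{n\beta}{BN}\Big)^N.
\end{equation}
The lower bound on $\kappa$ follows from $\operatorname{sinc}s=(\sin s)/s\ge e^{-s^2}$ for $|s|\le1$.

Let $\Omega'$ be the complex $1/(4B)$-neighborhood of $\Omega$. On it $\operatorname{Re}\tau^2\ge1/(2B^2)$. Suppose $h$ is analytic with $|h|\le1$ on $\Omega'$. For $l\le N$ we have $|h^{(l)}|\le(4BN)^l$ on $\Omega$ by Cauchy's estimate, and $\|Q_1^{(l)}\|_1\le2^n(BN)^l$. Integrating by parts $N$ times gives, for all real $\beta$,
\begin{equation}\label{decay}
\Big|\int Q_1(\tau)h(\tau)e^{\ii n\tau\beta}d\tau\Big|\le2^n\min\{1,(R/(3|\beta|))^N\}.
\end{equation}

\emph{Step 2: the weight in $\rho$.} The Laguerre polynomials $\mathcal L_l(s)=\sum_j\binom lj(-s)^j/j!$ satisfy $|\mathcal L_l(s)|\le e^{s/2}$ for $s\ge0$, and $(1-\omega)\sum_l\omega^l\mathcal L_l(s)=e^{-s\omega/(1-\omega)}$ for $|\omega|<1$ \cite{Szego}. Put $\omega=(2-\tau^2)/(2+\tau^2)$ and define $\gamma_j$ by
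\[
(1-\omega)\sum_{l\le\ell}\omega^l\mathcal L_l(n\tau^2\rho^2)=\sum_{j\le\ell}\gamma_j(\tau)\rho^{2j},\qquad\ell=\lceil10B^2n\log R\rceil.
\]
On $\Omega'$ we have $|\omega|\le1$, so the $\gamma_j$ are analytic and bounded by $e^{O(\ell)}$. On $\Omega$ we have $|\omega|\le1-1/(2B^2)$. Hence for $\tau\in\Omega$ and all $\rho$,
\begin{equation}\label{lag}
\Big|e^{-n\tau^2\rho^2/2}\sum_{j\le\ell}\gamma_j(\tau)\rho^{2j}-e^{-n\rho^2}\Big|\le4B^2e^{-\ell/(2B^2)}\le R^{-4n}.
\end{equation}

\emph{Step 3: substitutes for $\rho^{2j}$.} For $j\le m$ let $a_j(v)$ be the squared length of the projection of $v^{\otimes j}$ onto the parent's space $U_j$. This is a form of degree $2j$ and norm at most $\sqrt K$. For $m<j\le\ell$ put $a_j=a_ma_{j-m}$. On the unit sphere write $a_j=1-\varepsilon_j$, and let $\varepsilon=\max_j|\varepsilon_j|$. Then $\varepsilon\le1$ everywhere, and $\varepsilon\le\ell e^{-n}$ at captured directions. Now update all the forms simultaneously by
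\[
a_j\ \leftarrow\ a_j+\sum_{l=1}^j\big(|v|^2a_{l-1}-a_l\big)a_{j-l}.
\]
Since $\varepsilon_0=0$, the first-order terms telescope. The new error is $\sum_{l=1}^j(\varepsilon_l-\varepsilon_{l-1})\varepsilon_{j-l}$, so $2\ell\varepsilon$ is replaced by at most its square. Given any constant $A'$, a constant number of updates yields, for large $n$,
\[
\varepsilon\le e^{-A'n}\ \text{ at captured directions},\qquad\varepsilon\le e^n\ \text{ everywhere}.
\]
We fix $A'$ in terms of $R$ in Step 4. The form $|v|^2$ has norm $\sqrt d$. Thus the final forms have polynomial size circuits and norms $(dK\ell)^{O_R(1)}\le e^{O_R(n)}$.

A halfspace with coordinate $\vartheta$ in the child has, in the parent, the direction of $v=u+\vartheta_0+\vartheta/(2R)$, where $\vartheta_0$ is known and $|\vartheta_0|\le1/2$. So $\rho^2=4R^2(|v|^2-\Lambda)$ with $\Lambda=1+|\vartheta_0|^2+\ip{\vartheta_0}\vartheta/R$. Define the polynomials
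\[
\pi_j(\vartheta)=(4R^2)^j\sum_{l=0}^j\binom jl a_l(v)(-\Lambda)^{j-l},\qquad P_j(\vartheta)=P(u+\vartheta)\pi_j(\vartheta).
\]
As $4R^2(|v|^2+|\Lambda|)\le12(R^2+\rho^2)$, we get
\begin{equation}\label{subst}
|\pi_j(\vartheta)-\rho^{2j}|\le\varepsilon(v/|v|)\,\big(12(R^2+\rho^2)\big)^j.
\end{equation}
Each $P_j$ has degree $O_R(n)$, and its homogeneous parts have norm $e^{O_R(n)}$.

\emph{Step 4: the test function.} Let $\tilde x'$ be an independent standard Gaussian vector in $u^\perp$. Put
\[
Y=\frac{\lambda-b+\ip\theta{x'}}{r\sqrt n},\qquad
\chi=\sum_{j\le\ell}\int Q_1(\tau)\gamma_j(\tau)e^{\ii n\tau Y}P_j\Big(\frac{\ii(x'+\ii\tilde x')}{\tau\sqrt n}\Big)d\tau,
\]
and let $\Gamma_H=-\E_{x',\tilde x'}\int_{\mathbb R}\one_H\,\partial_\lambda\chi\,d\lambda$. By \eqref{decay}, $\chi\to0$ as $|\lambda|\to\infty$. So $\Gamma_H=0$ if $\ip wu=0$ or if $H$ is replaced by $\mathbb R^d$. Otherwise $\Gamma_H$ is $\operatorname{sgn}\ip wu$ times the mean of $\chi$ on the boundary of $H$, where $Y=\beta-\ip\vartheta{x'}/\sqrt n$. The factor $e^{-\ii\tau\sqrt n\ip\vartheta{x'}}$ shifts the mean of $x'$ by $-\ii\tau\sqrt n\vartheta$ and contributes $e^{-n\tau^2\rho^2/2}$. By \eqref{complex},
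\[
\Gamma_H=\operatorname{sgn}\ip wu\;P(u+\vartheta)\sum_{j\le\ell}\pi_j(\vartheta)\int Q_1(\tau)\gamma_j(\tau)e^{\ii n\tau\beta-n\tau^2\rho^2/2}d\tau.
\]
Use \eqref{decay}, and \eqref{subst} with $\varepsilon\le e^n$. For every $H$, captured or not,
\[
|\Gamma_H|\le(R+\rho)^{O(n\log R)}\,e^{-n\rho^2/(4B^2)}\min\{1,(R/(3|\beta|))^N\}.
\]
The implied constant does not depend on $R$ or $A'$. For large $R$ this bound is small when $\rho>R$. When $\rho\le R$ and $|\beta|>R$ it is at most $\exp(O(n\log^2R)-Rn/(16B))$, which is also small.

Now let $H$ be as in (b). By \eqref{subst}, replacing $\pi_j$ by $\rho^{2j}$ changes $\Gamma_H$ by at most $e^{-A'n+O(n\log^2R)}$. Choose $A'$ to make this small. Then \eqref{lag}, \eqref{kappa} and $|P(u+\vartheta)|\le(1+\rho^2)^n\le e^{n\rho^2}$ give the value in (b), with two more small errors.

\emph{Step 5: truncation.} For a large constant $M$ put
\[
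\Psi=-\one\{|\lambda|\le M\sqrt n\}\,\partial_\lambda\chi/\phi(\lambda).
\]
Apply \eqref{decay} and \eqref{complex} to each homogeneous part of each $P_j$. This gives $|\partial_Y\chi|\le(1+|Y|)^{-N}\Xi(x',\tilde x')$ with $\E\Xi^2\le e^{O_R(n)}$. If $|\lambda|>M\sqrt n$ and $M\ge21$, then $|\ip\theta{x'}|\ge M\sqrt n/3$ or $|Y|\ge M/3$. Hence
\[
|\E[\one_H\Psi]-\Gamma_H|\le e^{O_R(n)}\big(e^{-M^2n/36}+(M/3)^{1-N}\big),
\]
which is small for $M$ large in terms of $R$. Finally, replace the $\tau$-integral by one unbiased draw: choose a uniform point in the support of $Q_0$, weight it by $Q_0$ times the length of that support, and add the $N$ uniform variables. By \eqref{complex}, the result has second moment at most $e^{O_R(n)}/r^2$.
\end{proof}

From now on we choose absolute constants in the following order, each in terms of the earlier ones: $A$ large, $R$ from Lemma \ref{zoom}, $\alpha$ small, $C_1$ large, $c'$ small, $c$ small, and $C$ large. We assume $\sigma\le c\Delta$ and put
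\[
n=\Big\lceil C\log\frac d{p_{\min}\Delta\epsilon}\Big\rceil,\qquad L=C_1n,\qquad\sigma'=\Delta\sqrt{cn}.
\]
The constant $A$ is chosen so that oracle error $\zeta=e^{-(A-2)n}$ gives $\xi\le e^{-50n}$ when $I=\emptyset$ and $dK\le e^n$.

After the known components are subtracted, $\Pr(y>t\mid x)$ will be close to a function
\begin{equation}\label{F}
F(x)=a+\sum_{i=1}^Kp_i\Pr(\ip{w_i}x>S_i\mid x).
\end{equation}
Here $a\in[0,1]$, $K\le2k$, $p_i\ge p_{\min}$ and $\sum p_i\le2$. We have reindexed, since a component may appear with both signs. Each random threshold $S_i$ is independent of $x$, and its support lies in $[\sqrt{24n},\infty)$ and has diameter at most $2\sigma'$. The \emph{halfspaces of index $i$} are the sets $\{\ip{w_i}x>s\}$ with $s$ in this support. Let $s_0$ be the smallest of all these thresholds.

\begin{lemma}\label{descent}
Suppose we can estimate $\E[F(x)\Psi]$ within $e^{-L/6}M$ whenever $\E|\Psi|^2\le M^2$. There is an algorithm with running time $e^{O(n)}$ that returns either nothing, or a unit vector within $c'\Delta/2$ of some $w_i$ with $S_i\le9\sqrt n$. It returns a vector whenever $s_0\le6\sqrt n$.
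\end{lemma}
\begin{proof}
Every use of Lemmas \ref{chain} and \ref{decode} below has $I=\emptyset$, $\xi\le e^{-50n}$, resolution $\alpha$ and $e^{O(n)}$ random trials.

\emph{The first scale.} The computation in Lemma \ref{oracle}, applied to each term of \eqref{F}, gives a moment oracle with $c_i=p_i\E\bar\Phi(S_i)$. Compute its chain, and let $\mathcal U$ contain the vectors $\pm v_T$ from all trials. For any $u$ and $b$, a halfspace of $F$ that is $1$-near in the root window $(0,1)$ has threshold at most $8\sqrt n$. Its index then has $c_{in}\ge e^{-45n}$, and $v_H=\pm w_i$. So this chain captures all $1$-near halfspaces of $F$ in the root.

Suppose $s_0\le7\sqrt n$, attained at index $1$. We have $c_{in}=p_i\E\psi(S_i)$ with $\psi=\He_{2n-1}\phi/\sqrt{(2n)!}$. For $s\ge\sqrt{24n}$,
\[
0<-\psi'(s)/\psi(s)=\He_{2n}(s)/\He_{2n-1}(s)\le s.
\]
Thus $c_{1n}\ge p_{\min}e^{-16\sqrt c\,n}\max_ic_{in}$, and \eqref{iso} holds. So in this case some $u\in\mathcal U$ has $\ip u{w_1}\ge\sqrt{1-\alpha^2}$.

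\emph{The algorithm.} Let $b$ increase from $4\sqrt n$ to $7\sqrt n$ in steps of $\sigma'$. For each $b$ run the following descent for all $u\in\mathcal U$, and stop at the first output.

Start with the child $(0,1/(2R))$ of the root. In each current window $(\theta,r)$, use $P\mapsto\operatorname{Re}\E[F\Psi]$ from Lemma \ref{zoom} as the oracle, compute a chain, and run the trials. Every passing $T$ with $\delta(v_T,u)\le1/4$ gives a candidate
\[
\theta'=\theta+r\big(v_T/\ip{v_T}u-u\big).
\]
If no current window gives a candidate, abandon the descent. If $r\le c'\Delta$, output $(u+\theta')/|u+\theta'|$ for any candidate. Otherwise keep a maximal $5\alpha r$-separated subset of all candidates, and continue with the children $(\theta',r/(2R))$.

\emph{Outputs are correct.} Let $b_*(u)$ be the least $b_H$ over the halfspaces of $F$ with $\ip wu>0$, or $\infty$ if there are none. Consider a descent with $b\le b_*(u)$. All its scales satisfy $c'\Delta/(2R)\le r\le1/(2R)$. A halfspace of $F$ with $\ip wu<0$ has $b_H<0$ and is not $R$-near. So every $R$-near halfspace of $F$ has $\ip wu>0$ and $\beta\ge0$.

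Assume inductively that the parent's chain captures all its $1$-near halfspaces of $F$. Since $1/r\le e^n$ and $C_1$ is large, Lemma \ref{zoom} gives a moment oracle with error $e^{-(A-2)n}$ for the vectors $v_i\propto u+\vartheta_i$. Its coefficients are
\[
c_i=p_ie^{-n\rho_i^2}\,\E_{S_i}\big[\kappa(\beta)\one\{R\text{-near}\}\big],\qquad c_{ij}=c_i(1+\rho_i^2)^j\le1.
\]
Condition \eqref{pos} holds because $(1+\rho^2)e^{-\rho^2/4}\le4$. If index $i$ has a $1$-near halfspace, then $\ip{w_i}u\ge1/3$, so its values of $\beta$ differ by at most $6\sigma'/(r\sqrt n)\le1$. They all lie in $[0,2]$, and so $c_i\ge e^{-6n}$. By Lemma \ref{chain} the new chain captures these halfspaces, which completes the induction.

For $\vartheta,\vartheta'\perp u$, the distance $\delta$ between the directions of $u+\vartheta$ and $u+\vartheta'$ is at least $|\vartheta-\vartheta'|/(|u+\vartheta||u+\vartheta'|)$. By Lemma \ref{decode}(a), every candidate is therefore within $2\alpha r$ of $\theta_H$ for some $R$-near halfspace $H$ of $F$. Hence at most $K$ windows survive at each scale. Any output is within $2\alpha r\le c'\Delta/2$ of the normal of such an $H$, whose threshold is at most $b+Rr\sqrt n\le8\sqrt n$.

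\emph{An output comes in time.} Choose $u\in\mathcal U$ minimizing $b_*(u)$. Note that $b_*(u)\ge s_0$, and that $b_*(u)\le s_0/\sqrt{1-\alpha^2}$ if $s_0\le7\sqrt n$. If $b_*(u)>7\sqrt n$, then $s_0>6\sqrt n$ and all descents are of the kind just analyzed, so we are done.

Otherwise let $b$ be the last grid point at most $b_*(u)$. All descents up to and including this $b$ are of the kind analyzed, so it suffices to show that the one for $(u,b)$ gives an output. The index $*$ attaining $b_*(u)$ has $\ip{w_*}u\ge s_0/b_*(u)\ge\sqrt{1-\alpha^2}$, so $|\theta_*|\le2\alpha$. Put $\rho_0=14R\alpha$. Since $\alpha$ is small, $\rho_0^4\le\alpha^2/100$.

We claim that at every scale some window has $\rho_*\le\rho_0$. This is true at the start. In such a window all halfspaces of index $*$ have $0\le\beta\le4\sigma'/(r\sqrt n)\le\rho_0^4/4$. As $(1+\rho^2)e^{-\rho^2}\ge e^{-\rho^4/2}$,
\[
c_{*n}\ge p_{\min}e^{-n\rho_0^4}\ge p_{\min}e^{-n\alpha^2/100}.
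\]
The left side of \eqref{iso} is at most $Ke^{-m\alpha^2/48}+2\xi$, so \eqref{iso} holds for index $*$. Some candidate is then within $2\alpha r$ of $\theta_*$. After pruning, one is within $7\alpha r=\rho_0r/(2R)$, which proves the claim.
\end{proof}

\noindent\textbf{Removing a component.}
We return to the indices of \eqref{model}. Given $t$ and a unit vector $v$, let $g_l$ be the convolution of $s\mapsto\Pr(z=l,\ y>t\mid\ip vx=s)$ with $\phi_h$, where $h=e^{-L}$. The next lemma uses only raw samples. Its accuracy does not depend on the estimates of other components.

\begin{lemma}\label{local}
Suppose $\delta(v,w_i)\le c'\Delta$. Each of the following takes time $e^{O(L)}$.

(a) For any $t$ we can approximate $g_i'$ within $e^{-L/2}$ uniformly on $J=[-\sqrt L,\sqrt L]$. The same holds with $L$ replaced by $4L$ throughout.

(b) If $\delta(v,w_i)\le e^{-L}$, we can compute a bounded function $G_i$ such that, for some $a_i\in[0,p_i]$, the function $G_i(\ip vx)+a_i$ is within $e^{-L/5}$ of $\Pr(z=i,\ y>t\mid x)$ in $L^2$.

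(c) Suppose that $|v-w_i|\le c'\Delta/2$ and that $\{f_i\le t\}$ has endpoints $-s'$ and $s$, where $s\in[5\sqrt n,10\sqrt n]$ and $s'\in[5\sqrt n,\infty]$. Then we can compute a unit vector within $e^{-L}$ of $w_i$.
\end{lemma}
\begin{proof}
(a) The sum $g'=\sum_lg_l'$ satisfies
\[
g'(s)=\E\big[\one_{y>t}\,\phi_h'(s-\ip vx)/\phi(\ip vx)\big].
\]
For $s\in J$ the integrand is bounded by $e^{O(L)}$, and $g'$ is $e^{2L}$-Lipschitz. So we can find $\hat g'$ within $e^{-L}$ of $g'$ on $J$.

Let $Z,Z'$ be independent standard Gaussians. By (A3), $g_l'$ is a sum of at most two terms, one for each finite endpoint $a$ of $\{f_l\le t\}$. The term is $\pm p_l$ times the density of
\begin{equation}\label{bump}
\frac{a-\eta_l+\delta(v,w_l)Z}{\ip v{w_l}}+hZ',
\end{equation}
or zero if $v\perp w_l$. For $l\ne i$ we have $\delta(v,w_l)\ge\Delta/2$. Hence $W=\sum_{l\ne i}g_l'$ belongs to
\[
\mathcal W=\{\nu*\phi_{\Delta/2}:\ \nu\text{ a signed measure of total variation at most }2\}.
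\]
For $l=i$, the variable \eqref{bump} is $3c'\Delta$-subgaussian about its mean. So $|g_i'|\le e^{-L}$ outside two intervals of length $O(c'\Delta\sqrt L)$, with an absolute implied constant.

We search for two intervals of at most twice this length and for $\hat W\in\mathcal W$ with $|\hat W-\hat g'|\le4e^{-L}$ on the rest of $J$. Restrict the endpoints, the constraints and the support of $\nu$ to a grid of mesh $e^{-4L}$ in $[-3\sqrt L,3\sqrt L]$. This costs an error $o(e^{-L})$ and leaves $e^{O(L)}$ linear programs, one of which is feasible. Any solution has $|\hat W-W|\le6e^{-L}$ on $J$ outside a set of measure $O(c'\Delta\sqrt L)$.

The function $\hat W-W$ is entire, with modulus at most $(4/\Delta)e^{2(\operatorname{Im}s)^2/\Delta^2}$. Take a subinterval of $J$ of length $\Delta\sqrt L$. By Cauchy's estimate on the concentric circle of radius $\Delta\sqrt L$, the Taylor polynomial of degree $\lceil6L\rceil$ approximates $\hat W-W$ within $e^{-L}$ on this subinterval. We now use the Remez inequality \cite[Theorem 5.1.1]{BE}: a polynomial of degree $l$ that is bounded by $1$ on an interval, except on a fraction $\gamma\le1/2$ of it, is bounded by $e^{O(l\sqrt\gamma)}$ on the whole interval. Thus $|\hat W-W|\le8e^{-L+O(L\sqrt{c'})}$ on $J$, and $\hat g'-\hat W$ is the required approximation.

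(b) Let $G_i$ be the integral from $0$ of this approximation on $J$, and zero outside $J$. Let $a_i=g_i(0)$. Then $|G_i+a_i-g_i|\le\sqrt Le^{-L/2}$ on $J$, and the complement of $J$ has Gaussian measure at most $2e^{-L/2}$. Moreover, $g_i(\ip vx)$ is obtained from $\Pr(z=i,y>t\mid x)$ by perturbing the index by a jointly Gaussian variable of variance $O(h^2)$ and averaging. For fixed $\eta_i$, the perturbation crosses an endpoint with probability $O(h)$. So these two functions are $O(\sqrt h)$ apart in $L^2$.

(c) Use (a) with $4L$. By \eqref{bump}, $g_i'/p_i$ is a density with mean $s/\ip v{w_i}$, minus a density with mean $-s'/\ip v{w_i}$ if $s'$ is finite. Each has mass $e^{-\Omega(n/c'^2)}\le e^{-4L}$ farther than $4\sqrt n$ from its mean. Hence the ratio
\[
\int_0^{2\sqrt L}\lambda g_i'(\lambda)\,d\lambda\Big/\int_0^{2\sqrt L}g_i'(\lambda)\,d\lambda,
\]
computed from the approximation, is within $e^{-3L/2}$ of $s/\ip v{w_i}$. Its reciprocal estimates the linear functional $\ip{w_i/s}\cdot$ at $v$. Repeat for the normalizations of $v+(c'\Delta/4)\mathbf e_l$, $l\le d$, where $\mathbf e_l$ are the coordinate vectors. Rescaling and taking differences gives the coordinates of $w_i/s$. After normalization the error is at most $e^{-3L/2}\poly(d,n,1/(c'\Delta))\le e^{-L}$.
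\end{proof}

We can now build a finder at level $q=e^{-15n}\le p_{\min}$ with accuracy $e^{-L}\le\epsilon$. Let $q_i(t)\le q$ for all $i\notin I$. For a standard Gaussian $Z$ we have $\Pr(Z\pm\eta_i>s)\ge\bar\Phi(s+1)/2$. So for $i\notin I$ the interval $\{f_i\le t\}$ has endpoints $-s_i'$ and $s_i$ with $s_i,s_i'\ge5\sqrt n$.

In the analysis, condition these $\eta_i$ on $|\eta_i|\le\sigma'$. This changes probabilities by at most $2e^{-n/(2c)}\le e^{-L}$. Component $i$ then contributes the direction $w_i$ with threshold $s_i-\eta_i$, and the direction $-w_i$ with threshold $s_i'+\eta_i$. Infinite thresholds are omitted. By Lemma \ref{local}(b), the conditional mean given $x$ of the observable variable
\[
\one_{y>t}-\sum_{i\in I}G_i(\ip{\hat w_i}x)
\]
is within $(k+1)e^{-L/5}$ in $L^2$ of a function $F$ of the form \eqref{F}. By Cauchy--Schwarz and sampling, the hypothesis of Lemma \ref{descent} holds.

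If that lemma returns a vector, Lemma \ref{local}(c) improves it to accuracy $e^{-L}$. For the direction $-w_i$ we apply it to the equivalent description $(-w_i,-\eta_i,f_i(-\,\cdot))$ of the same component. If it returns nothing, then $s_0>6\sqrt n$, and every $i\notin I$ has $q_i(t)\le2\bar\Phi(6\sqrt n)+e^{-L}\le q/2$. So we have a finder with running time $e^{O(n)}$. By (A3), Lemma \ref{sweep} applies, and we have proved our main theorem.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. Suppose that the model \eqref{model} satisfies (A1)--(A3) and $\sigma\le c\Delta$. For every $\epsilon\in(0,1)$, an algorithm using $\poly(d,1/p_{\min},1/\Delta,1/\epsilon)$ samples and operations returns unit vectors $\hat w_1,\dots,\hat w_k$ such that, with probability at least $0.99$ and after relabeling,
\[
\min\{|\hat w_i-w_i|,\ |\hat w_i+w_i|\}\le\epsilon\qquad(i=1,\dots,k).
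\]
The algorithm uses the responses only by comparing them with each other.
\end{theorem}

Both theorems apply to $y=\ip{w_z}x+b_z+\eta_z$ with $|w_i|\le1$, $|w_i-w_j|\ge\Delta$ and arbitrary unknown intercepts $b_i$. Append a fresh Gaussian coordinate $x_0$ to $x$, and use the response $(y+x_0)/\sqrt2$. The new directions are proportional to $(1,w_i)$. They are $\Delta/2$-separated and determine the $w_i$ with the same accuracy up to a constant. Theorem \ref{main} thus recovers the slopes in fully polynomial time when $\sigma\le c\Delta/2$. For any $\sigma$, Corollary \ref{cor}(a) recovers them in time $\poly(d,1/p_{\min},1/\epsilon)(2k/\Delta)^{O((1+\sigma^2)/\Delta^2)}$, which is polynomial in the regime of \cite{HC}.

\section{Conclusion}
A separated mixture of regressions with Gaussian covariates can be learned in polynomial time without linear links, and without knowledge of the links or of the noise laws. The exponents we obtain are very large, and the algorithms are not meant to be practical. Our bounds are not polynomial when $\Delta\to0$ while $\sigma/\Delta$ is a large constant. That regime remains open for unknown links, as does the extension to non-Gaussian covariates.

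\end{document}
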